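# Active Task Selection without a Shared Representation: Minimax Rates for General Task Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An active multi-task learner chooses which source tasks to sample in order to predict on a target task with few labels. Existing guarantees for active representation learning require a shared low-dimensional representation, diverse sources, and a finite or ball-shaped task space. We determine what is possible with none of these assumptions.

Suppose there are $n$ target samples, $N$ source samples and $d$ input features, and that the task space has dimension $D$ and metric entropy $h$. Our algorithm competes with the best source task at the rate

$$\frac hn+\frac dN+\sqrt{\frac{hDd}{nN}},$$

and it is never worse in order than the target-only rate. For every task space, we prove a lower bound against all adaptive learners that matches this rate up to the factor $h$. This factor is logarithmic for environments described by a few physical parameters. For the ball we obtain the minimax rate up to constants.

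Passive learning pays $Dd/N$. Active learning therefore lets the two sample sizes multiply: doubling the target sample halves the cost of searching the sources. We extend the result to unknown Lipschitz dependence on the environment, and the upper bound to nonlinear predictors.

## 1 Introduction

A robot can be trained in many environments, such as different wind speeds or payloads, but it sees little data from the environment where it is deployed. Chen, Huang, Du, Jamieson and Shi [1] proposed choosing the training environments actively from a continuous task space. Their work builds on results for finite lists of tasks [2, 3]. When the sources fill a ball of dimension $D$, they save up to a factor $D$ in source samples over passive sampling.

They leave three broad questions open.

1. Can task spaces other than a ball be handled, in particular images of nonlinear feature maps?
2. Can the model be nonlinear in the task or in the input?
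3. Can anything be guaranteed when no shared representation exists?

The third question is the most basic. Their pendulum experiment is misspecified and exhibits negative transfer. Yet the analyses in [1–3] judge relevance through a learned low-rank representation. Without one, it seems that a learner must learn every source before it can tell which are useful.

We show that this is unnecessary. Let $t=n\varepsilon^2$ measure the target sample in units of the desired excess risk $\varepsilon^2$. In the few-shot range $h\lesssim t\lesssim d$, the saving from active selection is $\min\{D,t\}$, up to the factor $h$, on every task space.

Sharp rates for learning a shared subspace are now known for passive data [4, 5]. Adaptation to unstructured sources has been studied with fixed source samples [6, 7]. The lower bounds of [3] concern particular sampling rules.

The closest precedent for our rate is likelihood-free hypothesis testing. Gerber and Polyanskiy [8], following Huang and Meyn [9], showed that deciding which of two simulators produced a data set requires a large product of the real and simulated sample sizes. We study prediction, with an arbitrary task space and adaptive sampling. Our rate cannot be obtained by first testing for a good source (Proposition 4.4).

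Several ingredients of our algorithm are known.

- Rewarding a source for gradient alignment with the target is used in practice [10, 11].
- Pairing an averaging learner with a bandit or no-regret player appears in [12–14].
- Our bandit routine adapts [15], and our penalty is in the spirit of Q-aggregation [16].

### 1.1 Summary of contributions

- We prove an oracle inequality with leading constant one for any compact task space. It needs no rank, diversity or realizability assumption, and it excludes negative transfer at the level of rates (Theorem 4.1).
- We prove active and passive lower bounds for every task space (Theorem 4.2). We also show that the entropy factor is necessary, and we determine the rate on the ball up to constants (Theorem 4.3).
- We show that matching the best source can be polynomially cheaper than naming any good source (Proposition 4.4).
- We treat unknown Lipschitz task dependence over any compact metric space, and nonlinear predictors (Section 5).

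## 2 Preliminary

**Tasks.** We absorb the known feature maps $\psi_X,\psi_W$ of [1] into the notation. An input is a vector $x\in\mathbb R^d$. A source task is a vector $w$ in a known compact set $\mathcal W$ that spans $\mathbb R^D$. A list of $D$ unrelated tasks corresponds to $\mathcal W=\{e_1,\dots,e_D\}$.

**Data generation.** Task $w$ has a distribution $P_w$ over pairs $(x,y)$, and the target has a distribution $P_0$. The target may be a mixture of environments whose identities are never observed. Put

$$Z=yx,\qquad \theta_w=\mathbb E_{P_w}Z,\qquad \theta_0=\mathbb E_{P_0}Z .$$

**Data collection protocol.** The learner receives $n\ge2$ target samples. In each of $N\ge2$ rounds it then chooses $w_i\in\mathcal W$ and receives a fresh sample from $P_{w_i}$. An *active* learner may use the whole past. A *passive* learner fixes all its tasks before seeing any source data.

**Entropy of the task space.** Let $K=\operatorname{conv}(\mathcal W\cup-\mathcal W)$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Let $\mathcal V\subset\mathcal W$ be a smallest $1/n$-net of $\mathcal W$ in this norm. Define

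$$h=\log(2n|\mathcal V|).$$

For a list of $D$ tasks, $h=\log(2nD)$. For degree-$q$ polynomial features of a parameter in $[-1,1]^p$, Markov's inequality for derivatives of polynomials gives $h\lesssim p\log(npq)$. In that case $D$ can be as large as $\binom{p+q}{p}$.

**Other notations.** The letters $c,C$ denote positive absolute constants, and $\Pi$ is projection onto the Euclidean unit ball. For a distribution $q$ on vectors, $M(q)=\mathbb E_{a\sim q}aa^\top$.

We use the Kiefer–Wolfowitz theorem [17]. Every compact set spanning $\mathbb R^D$ carries a finitely supported *optimal design* $\pi$. It satisfies $a^\top M(\pi)^{-1}a\le D$ on the set, with equality on the support of $\pi$.

### 2.1 Goals

We take the target inputs to be isotropic, $\mathbb E_{P_0}xx^\top=I$. The excess squared loss over the best linear predictor is then

$$\mathrm{ER}(\hat\theta)=\|\hat\theta-\theta_0\|^2 .$$

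Our benchmark is $\Delta=\min_{w\in\mathcal W}\|\theta_w-\theta_0\|$. This is the error of an oracle that trains on the best source task with unlimited data.

## 3 A general framework

Algorithm 1 uses $N$ source samples in each of Stages 1 and 3. Halving $N$ changes only constants.

> **Algorithm 1.** Parameters $\lambda,\eta,\rho>0$.
>
> **Stage 1: Coarse exploration.** Let $\pi$ be an optimal design on $\mathcal V$. Draw $v_1,\dots,v_N\sim\pi$ independently, and one sample $Z_i'$ from each. For $w\in\mathcal V$ set
> $$\tilde\theta_w=\Pi\Big(\frac1N\sum_i Z_i'\,v_i^\top M(\pi)^{-1}w\Big).$$
>
> **Stage 2: Localization.** Let $T$ be the average of $Z$ over the target sample. Choose $\hat w\in\arg\min_{w\in\mathcal V}\|\tilde\theta_w-T\|$. Set $\mathrm{pen}(w)=\|\tilde\theta_w-\tilde\theta_{\hat w}\|$.
>
> **Stage 3: Target-aware sampling.** Set $\mu_0=0$. Start the bandit routine below on the arms $(w,\mathrm{pen}(w))$, $w\in\mathcal V$. For $i=1,\dots,N$:
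>
> 1. Put $g_i=\mu_{i-1}-T$ and $\sigma_i=8i(\|g_i\|+\lambda)$.
> 2. Obtain $w_i$ from the routine, and sample $Z_i$ from task $w_i$.
> 3. Report the loss $L_i=i\,\big(2\langle g_i,Z_i\rangle+\lambda\,\mathrm{pen}(w_i)\big)$.
> 4. Update $\mu_i=\mu_{i-1}+\frac2{i+1}(Z_i-\mu_{i-1})$.
>
> **Output.** Project $\mu_N$ onto the ball of radius $\rho$ around $T$, then apply $\Pi$. Call the result $\hat\theta$.

The stages have the following roles.

- **Coarse exploration** learns every task to the passive accuracy $\sqrt{Dd/N}$. This may be far worse than the final accuracy.
- **Localization** discourages mixtures of distant tasks, which could overfit the target sample. The penalty costs about $\sqrt{h/n}\cdot\sqrt{Dd/N}$.
- **Target-aware sampling** rewards a source sample for moving the predictor toward $T$. The direction $g_i$ is mostly noise, of size $\sqrt{d/n}$. The average regret is therefore about $\sqrt{d/n}\cdot\sqrt{Dh/N}$, which equals the cost of the penalty.

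**Bandit routine.** Let $\mathcal A$ be a finite set of vectors. Work in its span, of dimension $D'$, and let $\pi_{\mathcal A}$ be an optimal design on $\mathcal A$. In round $i$ put

$$p_i(a)\propto\exp\Big(-\eta\sum_{j<i}\hat\ell_j(a)\Big),\qquad \gamma_i=2\eta D'\sigma_i .$$

If $\gamma_i>1/2$, play any arm and set $\hat\ell_i=0$. Otherwise draw $a_i\sim q_i=(1-\gamma_i)p_i+\gamma_i\pi_{\mathcal A}$ and set $\hat\ell_i(a)=a^\top M(q_i)^{-1}a_i\,L_i$.

## 4 A theoretical analysis for arbitrary $\mathcal W$

### 4.1 Assumptions

**Assumption 4.1 (Scale).** Under $P_0$ and every $P_w$, we have $\|\mathbb EZ\|\le1$, and $\mathbb E\exp(|\langle v,Z\rangle|/4)\le2$ for all unit vectors $v$.

**Assumption 4.2 (Task features).** There is an unknown matrix $\Theta\in\mathbb R^{d\times D}$ with $\theta_w=\Theta w$ for all $w\in\mathcal W$.

The matrix $\Theta$ may have any rank and conditioning. The vector $\theta_0$ need not be related to it, and labels need not be linear in $x$. Assumption 4.2 is vacuous for a list of tasks. The bilinear model of [1] has $\Theta=B_XB_W$.

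Our lower bounds hold on the smaller *Gaussian class* $\mathcal G$, defined by:

- $x\sim\mathcal N(0,I)$ and $y=x^\top\theta+\mathcal N(0,1)$, with $\theta=\Theta w$ on source $w$;
- $\max_{w\in\mathcal W}\|\Theta w\|\le1$;
- $\theta_0=\Theta w_0$ for an unknown $w_0\in\mathcal W$, so that $\Delta=0$.

This class satisfies both assumptions. Let $\mathcal R_{\rm act}$ and $\mathcal R_{\rm pas}$ be the minimax values of $\mathbb E\,\mathrm{ER}$ over $\mathcal G$ for active and passive learners.

### 4.2 Algorithm

Write

$$u=\min\Big\{1,\frac dn\Big\},\qquad r(m)=\frac mn+\frac dN+\sqrt{\frac{mDd}{nN}} .$$

Here $u$ is the target-only rate. If $r(h)\ge c_0u$, return $\Pi(T)$. Otherwise run Algorithm 1 with

$$\lambda=C_1\sqrt{\frac hn},\qquad \eta=\sqrt{\frac{hn}{DdN^3}},\qquad \rho=C_1\Big(\sqrt{\frac dn}+\frac dn\Big).$$

The absolute constant $c_0$ is small and $C_1$ is large. Nothing about $\Theta$ or $\Delta$ needs to be known.

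### 4.3 Results

**Theorem 4.1 (Upper bound).** Suppose Assumptions 4.1 and 4.2 hold.

(a) The learner of Section 4.2 satisfies

$$\sqrt{\mathbb E\,\mathrm{ER}(\hat\theta)}\le\min\big\{\Delta+C\sqrt{r(h)},\ C\sqrt u\big\}.$$

(b) Let $k=\operatorname{rank}\Theta$ and $\Delta_K=\min_{v\in K}\|\Theta v-\theta_0\|$. A variant that knows neither quantity satisfies

$$\mathbb E\,\mathrm{ER}(\hat\theta)\le C\Big(\Delta_K^2+\frac kn+\frac dN+D\sqrt{\frac d{nN}}\Big).$$

**Theorem 4.2 (Every task space).** If $D\ge2$ and $h\le d$, then

$$c\min\{u,r(1)\}\le\mathcal R_{\rm act}\le C\min\{u,r(h)\},$$

$$c\min\Big\{u,\frac1n+\frac{Dd}N\Big\}\le\mathcal R_{\rm pas}\le C\min\Big\{u,\frac hn+\frac{Dd}N\Big\}.$$

The factor $h$ cannot be removed in general. For $m$ dividing $D$, split the coordinates into $m$ equal blocks. Let $\mathcal W_m$ consist of the vectors with exactly one nonzero entry in each block, equal to $\pm m^{-1/2}$. Such product sets are standard hard instances for linear bandits. Here $h\le\log(2n)+m\log(2D/m)$.

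**Theorem 4.3 (The entropy factor is necessary).**

(a) If $\mathcal W$ is the Euclidean unit ball and $D\le d$, then

$$\mathcal R_{\rm act}\asymp\min\Big\{1,\ \frac dn,\ \frac Dn+\frac dN+D\sqrt{\frac d{nN}}\Big\}.$$

(b) If $\mathcal W=\mathcal W_m$ and $m\log(eD/m)\le d$, then $\mathcal R_{\rm act}\ge c\min\{u,r(m)\}$.

**Comparison with passive learning.** Let $\varepsilon\le c$ and $Ch/\varepsilon^2\le n\le cd/\varepsilon^2$. The numbers of source samples needed for excess risk $\varepsilon^2$ satisfy

$$N_{\rm pas}\asymp\frac{Dd}{\varepsilon^2},\qquad
\frac d{\varepsilon^2}+\frac{Dd}{n\varepsilon^4}\ \lesssim\ N_{\rm act}\ \lesssim\ \frac d{\varepsilon^2}+\frac{hDd}{n\varepsilon^4}.$$

Throughout this range, extra target samples do not reduce the order of the passive cost. They reduce the active search cost in proportion. Once $n\gtrsim hD/\varepsilon^2$, the active learner does as well as one that is told the best task.

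**Comparison with previous active learning.** With a rank-$k$ representation and diverse sources, [1] saves up to a factor $D$ using about $k/\varepsilon^2$ target samples. Without those assumptions, Theorem 4.2 caps the saving at order $n\varepsilon^2$. Theorem 4.1 attains this cap up to the factor $h$, until the full saving $D$ is reached. Additional target data can thus substitute for a shared representation.

**Comparison with selecting a source.** A natural strategy is to identify a relevant task and then train on it. Identification has a cost that no amount of target data removes.

**Proposition 4.4.** Let $\mathcal W=\{e_1,\dots,e_D\}$ with $4\le D\le e^{cd}$, and let $\varepsilon^2\le\min\{1/4,d^{-1/2}\}$. Suppose a learner knows $\theta_0$, draws $N\le cD\sqrt d/\varepsilon^2$ source samples, and names a task $\hat w$. Then on some instance of $\mathcal G$, $\|\theta_{\hat w}-\theta_0\|\ge\varepsilon/2$ with probability at least $1/4$.

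For example, take $D=d$ and $n=d^{3/4}/\varepsilon^2$, with $\varepsilon$ as above. In units of $\varepsilon^{-2}$, passive learning needs order $d^2$ source samples, and naming a good task needs at least order $d^{3/2}$. Algorithm 1 needs $\tilde O(d^{5/4})$.

## 5 Nonlinear instantiations

**Unknown dependence on the environment.** Let the environments form a compact metric space $\Omega$, with no features given. Replace Assumption 4.2 by the condition that $\omega\mapsto\theta_\omega$ is 1-Lipschitz. Let $D_\varepsilon$ be the largest number of points of $\Omega$ at pairwise distances greater than $\varepsilon$.

**Corollary 5.1.** Let $\varepsilon\le1$ and $h_\varepsilon=\log(2nD_\varepsilon)$. An active learner achieves $\sqrt{\mathbb E\,\mathrm{ER}}\le\Delta+C\varepsilon$ whenever

$$n\ge h_\varepsilon/\varepsilon^2,\qquad N\ge d/\varepsilon^2,\qquad nN\ge h_\varepsilon D_\varepsilon d/\varepsilon^4 .$$

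Conversely, suppose $\varepsilon^{-2}\le n\le d\varepsilon^{-2}$ and $D_{2\varepsilon}\le e^d$. Consider Lipschitz Gaussian instances with $\Delta=0$. The minimax risk is at least $c\varepsilon^2$ for active learners if $nN\le D_{2\varepsilon}d/\varepsilon^4$, and for passive learners if $N\le D_{2\varepsilon}d/\varepsilon^2$.

On $[0,1]^p$ with $p$ fixed, the passive term $(d/N)^{2/(p+2)}$ thus becomes $(d/(nN))^{2/(p+4)}$, up to logarithms.

**Nonlinear predictors.** The proof of Theorem 4.1 never uses the form $Z=yx$, so the algorithm can estimate target gradients. Let $F_w(\vartheta)$ and $F_0(\vartheta)$ be the population losses of a model with parameter $\vartheta\in\mathbb R^d$.

**Corollary 5.2.** Let $\mathcal C\subset\mathbb R^d$ be closed and convex. Suppose that at each $\vartheta\in\mathcal C$, the sample gradient $Z$ is unbiased and satisfies Assumptions 4.1 and 4.2. Suppose also that $\min_w\|\nabla F_w(\vartheta)-\nabla F_0(\vartheta)\|\le\Delta$ on $\mathcal C$.

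Fix $\vartheta_0\in\mathcal C$ and a positive integer $J\le\min\{n,N\}/2$, and put $\delta=\Delta+C\sqrt{Jr(h)}$. An active learner produces iterates with the following guarantees.

(a) If $\mathcal C=\mathbb R^d$ and $F_0$ is $\beta$-smooth, then

$$\frac1J\sum_{j<J}\mathbb E\|\nabla F_0(\vartheta_j)\|^2\le\frac{2\beta\,(F_0(\vartheta_0)-\inf F_0)}J+\delta^2 .$$

(b) If $\alpha I\preceq\nabla^2F_0\preceq\beta I$ on $\mathcal C$ with $\alpha>0$, and $\vartheta_*$ minimizes $F_0$ on $\mathcal C$, then

$$\sqrt{\mathbb E\|\vartheta_J-\vartheta_*\|^2}\le e^{-J\alpha/\beta}\|\vartheta_0-\vartheta_*\|+\delta/\alpha .$$

For gradients, Assumption 4.2 always holds on a list of tasks. It also holds for squared loss, after appending a constant coordinate to $w$, when the sources share an input distribution and $\mathbb E[y\mid x,w]$ is linear in $w$. This includes the model of [1] with a nonlinear representation $\phi_X$.

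## References

[1] Y. Chen, Y. Huang, S. S. Du, K. Jamieson, G. Shi. Active representation learning for general task space with applications in robotics. arXiv:2306.08942.

[2] Y. Chen, S. S. Du, K. Jamieson. Active multi-task representation learning. arXiv:2202.00911.

[3] Y. Wang, Y. Chen, K. Jamieson, S. S. Du. Improved active multi-task representation learning via Lasso. arXiv:2306.02556.

[4] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

[5] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[6] G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[7] A. Chakraborty, S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

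[8] P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[9] D. Huang, S. Meyn. Classification with high-dimensional sparse samples. ISIT, 2012.

[10] A. Albalak, C. Raffel, W. Y. Wang. Improving few-shot generalization by exploring and exploiting auxiliary data. NeurIPS, 2023.

[11] S. Fan, M. Pagliardini, M. Jaggi. DoGE: domain reweighting with generalization estimation. ICML, 2024.

[12] S. Agrawal, N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[13] J. Abernethy, J.-K. Wang. On Frank–Wolfe and equilibrium computation. NeurIPS, 2017.

[14] N. Haghtalab, M. I. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.

[15] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[16] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. Annals of Statistics, 2012.

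[17] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Analysis for the upper bound

Put $\zeta=T-\theta_0$. Assumption 4.1 gives $\mathbb E|\langle v,Z\rangle|^j\le2\cdot4^jj!$ for unit $v$. In particular,

$$\mathbb E\|Z\|^2\le Cd,\qquad \mathbb E\langle v,\zeta\rangle^2\le C/n .$$

We use Bernstein's inequality in the following form. Suppose $\mathbb E|V|^j\le j!\,\nu B^{j-2}$ for all $j\ge2$. Then, with probability at least $1-2e^{-\ell}$, the mean of $N$ independent copies is within $C(\sqrt{\nu\ell/N}+B\ell/N)$ of $\mathbb EV$.

### A.1 The bandit routine

**Lemma A.1.** Suppose $\sigma_i>0$ and a linear function $\ell_i$ are determined by the past. Suppose that, given the past and $a_i$, the loss $L_i$ has mean $\ell_i(a_i)$ and satisfies $\mathbb Ee^{|L_i|/\sigma_i}\le2$. Then for every fixed $a_*\in\operatorname{conv}\mathcal A$,

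$$\mathbb E\sum_i\big(\ell_i(a_i)-\ell_i(a_*)\big)\le\frac{\log|\mathcal A|}\eta+9\eta D'\,\mathbb E\sum_i\sigma_i^2 .$$

*Proof.* By linearity we may take $a_*\in\mathcal A$. Jensen's inequality gives $|\ell_i|\le\sigma_i$ on $\mathcal A$. A round with $\gamma_i>1/2$ therefore has regret at most $2\sigma_i\le8\eta D'\sigma_i^2$, and it leaves the weights unchanged.

Consider the other rounds. There $\hat\ell_i$ is unbiased for $\ell_i$. Since $M(q_i)\succeq\gamma_iM(\pi_{\mathcal A})$, we have $|a^\top M(q_i)^{-1}a_i|\le D'/\gamma_i$. Hence $\eta|\hat\ell_i(a)|\le|L_i|/(2\sigma_i)$.

Telescope the logarithm of the total weight, using $\log z\le z-1$ and $e^{-z}\le1-z+\frac12z^2e^{|z|}$. This gives

$$\sum_i\big(\langle p_i,\hat\ell_i\rangle-\hat\ell_i(a_*)\big)\le\frac{\log|\mathcal A|}\eta+\frac\eta2\sum_i\sum_ap_i(a)\,\hat\ell_i(a)^2e^{|L_i|/(2\sigma_i)} .$$

For $z\ge0$ we have $z^2e^{z/2}\le2.2e^z$. Also $p_i\le2q_i$. The inner sum thus has conditional mean at most

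$$4.4\,\sigma_i^2\sum_ap_i(a)\,a^\top M(q_i)^{-1}a\le8.8D'\sigma_i^2 .$$

Playing $q_i$ instead of $p_i$ costs at most $2\gamma_i\sigma_i=4\eta D'\sigma_i^2$. Adding these terms proves the lemma. ∎

### A.2 Coarse exploration and localization

Let $w_*$ minimize $\|\theta_w-\theta_0\|$ over $\mathcal V$. Write $\theta_*=\theta_{w_*}$ and $\Delta_*=\|\theta_*-\theta_0\|$. Since $\|\Theta v\|\le\|v\|_K$, we have $\Delta_*\le\Delta+1/n$.

The net property also gives $K\subset2\operatorname{conv}(\pm\mathcal V)$. In particular, $\mathcal V$ spans $\mathbb R^D$.

**Lemma A.2.** Suppose $h\le\min\{d,n\}$, and let $b=C\sqrt{Dd/N}$. There is an event $\mathcal E$ of probability at least $1-3/n$, determined by Stages 1 and 2, on which $\|\zeta\|\le\rho$,

$$\|\tilde\theta_{\hat w}-\theta_0\|\le\Delta_*+b+\lambda,\tag{1}$$

and, for every $w\in\mathcal V$,

$$2\langle\zeta,\theta_w-\theta_*\rangle-\lambda\big(\mathrm{pen}(w)-\mathrm{pen}(w_*)\big)\le4\lambda\Delta_*+6\lambda b+2\lambda^2 .\tag{2}$$

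*Proof.* We take $\mathcal E$ to be the intersection of three events, each of probability at least $1-1/n$.

First, the coefficient $v_i^\top M(\pi)^{-1}w$ has absolute value at most $D$ and second moment at most $D$. The average defining $\tilde\theta_w$ is unbiased for $\theta_w$. Apply Bernstein's inequality with $\nu,B=CD$ and $\ell=Cd$. Take a union bound over $\mathcal V$ and over a $1/2$-net of the unit sphere of size at most $5^d$. The error is at most $C(\sqrt{Dd/N}+Dd/N)$. After projection it is also at most 2. Hence $\max_w\|\tilde\theta_w-\theta_w\|\le b$.

Second, the same net of the sphere gives $\|\zeta\|\le\rho$.

Third, $\zeta$ is independent of Stage 1. Bernstein's inequality with $\ell=2h$ gives $2|\langle\zeta,v\rangle|\le\lambda\|v\|$ simultaneously for all vectors $v=\theta_w-\theta_*$ and $v=\tilde\theta_w-\tilde\theta_{w_*}$ with $w\in\mathcal V$.

Work on $\mathcal E$, and put $z=\|\tilde\theta_{\hat w}-\theta_0\|$ and $z_*=\|\tilde\theta_{w_*}-\theta_0\|$. The choice of $\hat w$ gives

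$$z^2\le z_*^2+2\langle\zeta,\tilde\theta_{\hat w}-\tilde\theta_{w_*}\rangle\le z_*^2+\lambda(z+z_*).$$

Thus $z\le z_*+\lambda\le\Delta_*+b+\lambda$, which is (1). It follows that $\mathrm{pen}(w_*)\le2\Delta_*+2b+\lambda$.

Finally, $\|\theta_w-\theta_*\|\le\mathrm{pen}(w)+\mathrm{pen}(w_*)+2b$. The left side of (2) is therefore at most $2\lambda(\mathrm{pen}(w_*)+b)$, which proves (2). ∎

### A.3 Target-aware sampling

Define

$$S=\sqrt{\frac{hDd}{nN}},\qquad\kappa=\eta DN=\frac{S}{d/n},\qquad A_i=\frac{i(i+1)}2 .$$

Note that $h/\eta=N^2S$. Let $\mathbb E'$ denote expectation conditional on the data of Stages 1 and 2.

**Lemma A.3.** If $\kappa\le c_0$, then

$$\begin{aligned}\mathbb E'\|\mu_N-\theta_0\|^2\le{}&\Delta_*^2+\sum_i\frac i{A_N}\,\mathbb E'\Big[2\langle\zeta,\theta_{w_i}-\theta_*\rangle-\lambda\big(\mathrm{pen}(w_i)-\mathrm{pen}(w_*)\big)\Big]\\&+C\Big(S+\frac dN\Big)+C\kappa\big(\Delta_*^2+\|\zeta\|^2+\lambda^2\big).\end{aligned}$$

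*Proof.* The step size equals $i/A_i$, so $\mu_i=A_i^{-1}\sum_{j\le i}jZ_j$. Expanding a square gives

$$\begin{aligned}&A_i\|\mu_i-T\|^2-A_{i-1}\|\mu_{i-1}-T\|^2\\&\quad=i\Big(\|\theta_*-T\|^2-\|\mu_{i-1}-\theta_*\|^2+2\langle g_i,Z_i-\theta_*\rangle\Big)+\frac{i^2}{A_i}\|Z_i-\mu_{i-1}\|^2 .\end{aligned}\tag{3}$$

The last term has mean at most $Cd$. Indeed, $i^2/A_i\le2$, and $\mu_{i-1}$ is zero or a convex combination of earlier samples.

The conditional mean of $L_i$ is linear in $(w_i,\mathrm{pen}(w_i))$. Assumption 4.1 and $\mathrm{pen}\le2$ give $\mathbb Ee^{|L_i|/\sigma_i}\le2$ conditionally. Moreover,

$$\sigma_i^2\le256\,iN\big(\|\mu_{i-1}-\theta_*\|^2+\Delta_*^2+\|\zeta\|^2+\lambda^2\big).$$

Lemma A.1, with $D'\le D+1$, now yields

$$\begin{aligned}&\sum_ii\,\mathbb E'\Big[2\langle g_i,\theta_{w_i}-\theta_*\rangle+\lambda\big(\mathrm{pen}(w_i)-\mathrm{pen}(w_*)\big)\Big]\\&\quad\le N^2S+C_2\kappa\sum_ii\,\big(\mathbb E'\|\mu_{i-1}-\theta_*\|^2+\Delta_*^2+\|\zeta\|^2+\lambda^2\big).\end{aligned}\tag{4}$$

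Sum (3), take expectations, insert (4), and divide by $A_N$. If $C_2c_0\le1$, the negative terms in (3) absorb the terms $\|\mu_{i-1}-\theta_*\|^2$ in (4). To finish, use

$$\|\mu_N-\theta_0\|^2-\Delta_*^2=\|\mu_N-T\|^2-\|\theta_*-T\|^2+2\langle\zeta,\mu_N-\theta_*\rangle$$

together with $\mathbb E'\mu_N=\sum_i(i/A_N)\,\mathbb E'\theta_{w_i}$. ∎

### A.4 Proof of Theorem 4.1

**Part (a).** The estimator $\Pi(T)$ has risk at most $Cu$. This settles the case $r(h)\ge c_0u$. Otherwise $h\le\min\{d,n\}$ and $\kappa\le c_0$.

The output always satisfies $\|\hat\theta-\theta_0\|\le\min\{2,\rho+\|\zeta\|\}$. Hence $\mathbb E\,\mathrm{ER}\le C_3u$. If $\Delta_*^2\ge C_3u$, both claimed bounds follow. Assume from now on that $\Delta_*^2\le C_3d/n$.

On $\mathcal E$, both projections are onto convex sets containing $\theta_0$, so they cannot increase the error. The complement of $\mathcal E$ contributes at most $12/n$.

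Apply Lemma A.3 and (2). We have $\lambda b\le CS$, and

$$\kappa\big(\Delta_*^2+\mathbb E\|\zeta\|^2+\lambda^2\big)\le C\kappa\,d/n=CS .$$

Therefore $\mathbb E\,\mathrm{ER}\le(\Delta_*+2\lambda)^2+Cr(h)$, which proves (a).

**Part (b).** Take a $1/2$-net of $K$ in $\|\cdot\|_K$ with at most $5^D$ points, and let $\mathcal A$ be twice this net. Comparing support functions gives $K\subset\operatorname{conv}\mathcal A$.

Each arm has the form $a=2\sum_jp_js_jw_j$, with $w_j\in\mathcal W$, signs $s_j$, and probabilities $p_j$. To play $a$, draw $j\sim p$, sample $Z$ from task $w_j$, and return $2s_jZ$. This vector has mean $\Theta a$ and twice the original tail constant.

Run only Stage 3 on $\mathcal A$, with $\mathrm{pen}=0$, $\lambda=n^{-1/2}$, $\sigma_i$ doubled, and $h$ replaced by $2D$. Return $\mu_N$. If $\kappa>c_0$, return $T$ instead; its risk is at most $Cd/n\le CS$.

The proof of Lemma A.3 applies with $\theta_*$ the point of $\Theta K$ closest to $\theta_0$. Let $P$ project onto the range of $\Theta$. The vector $\mathbb E'\mu_N-\theta_*$ lies in this range. The sum in Lemma A.3 therefore equals

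$$2\langle P\zeta,\mathbb E'\mu_N-\theta_*\rangle\le3\|P\zeta\|^2+\tfrac12\mathbb E'\|\mu_N-\theta_0\|^2+\Delta_K^2 .$$

Rearrange, and use $\mathbb E\|P\zeta\|^2\le Ck/n$. ∎

## B Analysis for the lower bounds

### B.1 Reduction to a Gaussian prior

An invertible linear change of task coordinates can be absorbed into $\Theta$. By Kiefer–Wolfowitz, we may therefore assume that $\|w\|\le1$ on $\mathcal W$, and that some distribution $\pi$ on unit vectors of $\mathcal W$ has $M(\pi)=I/D$. The ball and $\mathcal W_m$ already have this form.

In each application below, there is a set $\mathcal V_0\subset\mathcal W$ with

$$|\mathcal V_0|\le e^{2d},\qquad\mathcal W\subset2\operatorname{conv}(\pm\mathcal V_0).\tag{5}$$

If $h\le d$, take $\mathcal V$. If $D\le d$, take a $1/2$-net with at most $5^D$ points. For $\mathcal W_m$, take the whole set.

For $R\le1$, let $\mathcal G_R\subset\mathcal G$ consist of the instances with $B(\Theta):=\max_w\|\Theta w\|\le R$.

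Give $\Theta$ independent $\mathcal N(0,\tau^2)$ entries, where $\tau^2=\varepsilon^2/d$. Draw a unit vector $w_0\in\mathcal W$ independently. By (5) and Gaussian concentration, $\mathbb EB(\Theta)^4\le C\varepsilon^4$.

A learner for $\mathcal G_R$ may be assumed to output a vector of norm at most $R$. On the event $B(\Theta)>R$, its loss is then at most $4B(\Theta)^4/R^2$. This event contributes at most $C\varepsilon^4/R^2$ to the Bayes risk. We obtain the following reduction.

> If $\varepsilon^2\le cR^2$ and every learner has Bayes risk at least $\varepsilon^2/2$, then the minimax risk over $\mathcal G_R$ is at least $\varepsilon^2/4$.

### B.2 Two lemmas

Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$ be the target data. Let $x_i$ be the source inputs. Let $H$ be the whole transcript, including the learner's random seed. Define

$$G=\frac1d\sum_i\|x_i\|^2w_iw_i^\top+\frac{\|X\|_F^2}dI_D,\qquad Q=(I+\tau^2G)^{-1}.$$

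Then $0\preceq Q\preceq I$ and $I-Q\preceq\tau^2G$. However the labels are generated,

$$\frac1D\,\mathbb E\operatorname{tr}(I-Q)\le\varepsilon^2\Big(\frac N{Dd}+\frac nd\Big).\tag{6}$$

The first lemma shows that an accurate learner must have explored the direction $w_0$.

**Lemma B.1.** Every learner satisfies $\mathbb E\|\hat\theta-\Theta w_0\|^2\ge\varepsilon^2\,\mathbb E[w_0^\top Qw_0]$.

*Proof.* The choices of tasks contribute no factor involving $\Theta$ to the likelihood. Given $(w_0,H)$, the matrix $\Theta$ is therefore Gaussian, with precision form

$$\Lambda(V)=\tau^{-2}\|V\|_F^2+\sum_i(x_i^\top Vw_i)^2+\|XVw_0\|^2 .$$

The conditional variance of $e_l^\top\Theta w_0$ equals $\sup_V\{2e_l^\top Vw_0-\Lambda(V)\}$. Take $V=e_lv^\top$, sum over $l\le d$, and use $\langle v,w_0\rangle^2\le\|v\|^2$. The total conditional variance is at least

$$d\,\big(2\langle v,w_0\rangle-v^\top(\tau^{-2}I+G)v\big).$$

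The choice $v=\tau^2Qw_0$ gives $\varepsilon^2w_0^\top Qw_0$. ∎

The second lemma limits how quickly that direction can be found.

**Lemma B.2.** Fix a unit vector $a$, a vector $b\perp a$, and $\gamma>0$. Let $\mathbb P_a$ be the law of $H$ when $\theta_0=\Theta b+\gamma\Theta a$. Let $\mathbb P_\circ$ be its law when $\theta_0=\Theta b+\gamma\vartheta'$, where $\vartheta'\sim\mathcal N(0,\tau^2I)$ is independent of $\Theta$. Then

$$\mathrm{TV}(\mathbb P_a,\mathbb P_\circ)\le\gamma\varepsilon^2\sqrt{\frac nd\,\mathbb E\sum_i\langle w_i,a\rangle^2},$$

where the expectation may be taken under either law.

*Proof.* The vector $\vartheta=\Theta a$ is independent of $\Theta_\perp=\Theta(I-aa^\top)$, and $\Theta b=\Theta_\perp b$. Put $Y'=Y-X\Theta b$. The triple $(\Theta_\perp,X,Y')$ has the same law in both experiments.

In the first experiment, write $\vartheta=\nu+\vartheta_{\rm res}$ with $\nu=\mathbb E[\vartheta\mid X,Y']$. Given $X$, we have $\nu\sim\mathcal N(0,\Gamma)$, where

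$$\Gamma=\gamma^2\tau^4X^\top(I+\gamma^2\tau^2XX^\top)^{-1}X\preceq\gamma^2\tau^4X^\top X .$$

Also given $X$, the residual $\vartheta_{\rm res}\sim\mathcal N(0,\tau^2I-\Gamma)$ is independent of $Y'$.

Given $X$, draw a fresh $\nu'\sim\mathcal N(0,\Gamma)$. Then $\nu'+\vartheta_{\rm res}$ has law $\mathcal N(0,\tau^2I)$ and is independent of $(\Theta_\perp,X,Y')$. Using it as $\Theta a$ in the sources produces the second experiment.

Condition on $U=(\Theta_\perp,X,Y',\vartheta_{\rm res},\nu')$. The two experiments now have identical target data. The means of the $i$th source label differ by $\langle x_i,\nu-\nu'\rangle\langle w_i,a\rangle$.

Since $w_i$ is chosen before $x_i$ is drawn, the chain rule gives the conditional KL divergence

$$\tfrac12\|\nu-\nu'\|^2\;\mathbb E\Big[\sum_i\langle w_i,a\rangle^2\,\Big|\,U\Big].$$

This holds in either direction, with the expectation taken under the first law of the divergence. Apply Pinsker's inequality and average over $U$ by Cauchy–Schwarz. The claim follows from

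$$\mathbb E\|\nu-\nu'\|^2\le2\gamma^2\tau^4nd=2\gamma^2\varepsilon^4n/d .\qquad∎$$

### B.3 Proof of Theorem 4.2

The active upper bound is Theorem 4.1(a). The passive upper bound follows by returning $\tilde\theta_{\hat w}$ and using (1), or by returning $\Pi(T)$, whichever has the smaller rate.

For the lower bounds, draw $w_0\sim\pi$.

**Passive learners.** The law of the target data does not depend on $w_0$. Hence $Q$ is independent of $w_0$, and $\mathbb E[w_0^\top Qw_0]=\mathbb E\operatorname{tr}Q/D$. By (6) and Lemma B.1, the minimax risk over $\mathcal G_R$ is at least

$$c\min\{R^2,\ d/n,\ Dd/N\}.\tag{7}$$

**Active learners.** Apply Lemma B.2 with $a=w_0$, $b=0$ and $\gamma=1$. The law $\mathbb P_\circ$ does not depend on $w_0$. Take the expectation in the lemma under this law and average over $\pi$. The mean total variation is at most $\varepsilon^2\sqrt{nN/(Dd)}$. Therefore

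$$\mathbb E[w_0^\top Qw_0]\ge1-\varepsilon^2\Big(\frac N{Dd}+\frac nd+\sqrt{\frac{nN}{Dd}}\Big).$$

The minimax risk over $\mathcal G_R$ is thus at least

$$c\min\Big\{R^2,\ \frac dn,\ \frac{Dd}N,\ \sqrt{\frac{Dd}{nN}}\Big\}.\tag{8}$$

**The term $d/N$.** From $I-Q\preceq\tau^2G$ we also get $\mathbb E[w_0^\top Qw_0]\ge1-\varepsilon^2(N+n)/d$. This gives the lower bound $c\min\{u,d/N\}$.

**The term $1/n$.** Since $D\ge2$, there are $w,w'$ in the support of $\pi$ with $\langle w,w'\rangle^2\le1/2$. Fix $\Theta=n^{-1/2}e_1w^\top$, and let $w_0$ be $w$ or $w'$. The two targets have squared distance between $0.08/n$ and $4/n$. The sources are identical, so the transcripts have KL divergence at most 2. Le Cam's two-point bound [18] gives risk at least $c/n$.

**Combining the bounds.** For any $m$, if $Dd/N\le\sqrt{mDd/(nN)}$, then both quantities are at most $m/n$. Consequently

$$r(m)\le4\max\Big\{\frac mn,\ \frac dN,\ \min\Big\{\frac{Dd}N,\sqrt{\frac{mDd}{nN}}\Big\}\Big\}.\tag{9}$$

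Taking $m=1$ and $R=1$ completes the proof. ∎

### B.4 Proof of Theorem 4.3

The upper bound for the ball follows from Theorem 4.1(b) with $k\le D$, or from the estimator $\Pi(T)$. We prove both lower bounds together, setting $m=D$ for the ball.

Draw $w_0=m^{-1/2}\sum_js_jf_j$ uniformly from $\mathcal W_m$. Here $s_j$ is a sign and $f_j$ is a coordinate vector in block $j$.

For each $j$, apply Lemma B.2 with $a=s_jf_j$, $\gamma=m^{-1/2}$ and $b=w_0-\gamma a$. This defines a joint law $\mathbb P^{(j)}$ of $(w_0,H)$. Under it, $(s_j,f_j)$ is uniform and independent of the pair formed by $H$ and the other blocks. Let $\delta_j$ be its total variation distance from the true joint law. We claim that

$$\frac1m\sum_j\delta_j\le\delta:=\varepsilon^2\sqrt{\frac{nN}{mDd}}.\tag{10}$$

For $\mathcal W_m$, take the expectation in Lemma B.2 under $\mathbb P^{(j)}$. Every query has squared norm $1/m$ in block $j$, so $\langle w_i,f_j\rangle^2$ has mean $1/D$. For the ball, take the expectation under the true law and use $\sum_j\langle w_i,f_j\rangle^2\le1$. In both cases Jensen's inequality gives (10).

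Now decompose

$$w_0^\top Qw_0=\frac1m\sum_jf_j^\top Qf_j+\frac1m\sum_js_jF_j,\qquad F_j=\sum_{l\ne j}s_l\,f_j^\top Qf_l .$$

**Diagonal terms.** Let $t_j\in[0,1]$ be the average diagonal entry of $Q$ in block $j$. The variable $f_j^\top Qf_j-t_j$ lies in $[-1,1]$ and has mean zero under $\mathbb P^{(j)}$. The first sum therefore has mean at least $\mathbb E\operatorname{tr}Q/D-2\delta$.

**Off-diagonal terms.** The matrix $(f_j^\top Qf_l)_{j,l}$ and its diagonal part both lie between $0$ and $I$. Their difference has operator norm at most 1, so $\sum_jF_j^2\le m$.

Let $\bar s_j$ be the conditional mean of $s_j$ given $H$, all the $f_l$, and the other signs. The variable $s_j\operatorname{sign}(\bar s_j)$ has mean zero under $\mathbb P^{(j)}$. Hence $\mathbb E\bar s_j^2\le\mathbb E|\bar s_j|\le2\delta_j$.

Since $\mathbb Es_jF_j=\mathbb E\bar s_jF_j$, Cauchy–Schwarz shows that the second sum has mean at least $-\sqrt{2\delta}$.

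Together with (6), these bounds give

$$\mathbb E[w_0^\top Qw_0]\ge1-\varepsilon^2\Big(\frac N{Dd}+\frac nd\Big)-2\delta-\sqrt{2\delta}.$$

Lemma B.1 now yields the lower bound $c\min\{u,\ Dd/N,\ \sqrt{mDd/(nN)}\}$.

**The remaining terms.** The bound $c\min\{u,d/N\}$ holds as in Section B.3.

For the term $m/n$, put $\alpha^2=\min\{1,m/n\}$. Let $\Theta w$ be $\alpha$ times the vector of block sums of $w$, padded with zeros to lie in $\mathbb R^d$. This instance is in $\mathcal G$, and $\theta_0=\alpha s/\sqrt m$ ranges over a hypercube. Flipping one sign changes the transcript by KL divergence $2n\alpha^2/m\le2$. Assouad's lemma [18] gives risk at least $c\alpha^2$.

Inequality (9) completes the proof. ∎

### B.5 Proof of Proposition 4.4

Let $\theta_0=0$. Give a uniformly random task $J$ the parameter $0$. Give the other tasks independent $\mathcal N(0,\tau^2I)$ parameters. Compare this with a reference experiment in which task $J$ also has such a Gaussian parameter.

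Put $L=\lfloor8N/D\rfloor$. Let $\mathcal F$ be the event that task $J$ is sampled at most $L$ times and is not named. In the reference experiment, $J$ is independent of the transcript. By Markov's inequality, $\mathcal F$ has probability at least $1-1/8-1/4$ there.

Draw each task's sequence of samples in advance. Then $\mathcal F$ depends on the sequence of task $J$ only through its first $L$ samples. Given their input matrix $X$, their labels are $\mathcal N(0,I)$ in our experiment and $\mathcal N(0,I+\tau^2XX^\top)$ in the reference experiment. Since $\log(1+z)-z/(1+z)\le z^2/2$ for $z\ge0$, the KL divergence is at most

$$\frac{\tau^4}4\,\mathbb E\|XX^\top\|_F^2=\frac{\varepsilon^4L(L+d+1)}{4d}\le16c^2+4c .$$

For small $c$, the total variation is at most $1/8$. So the learner names a task other than $J$ with probability at least $1/2$.

Since $4\le D\le e^{cd}$, with probability at least $3/4$ all the other parameters have norm in $[\varepsilon/2,2\varepsilon]$. Such instances belong to $\mathcal G$, and the proposition follows by averaging. ∎

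## C Analysis for the nonlinear instantiations

**Proof of Corollary 5.1.** A maximum $\varepsilon$-separated set is an $\varepsilon$-net. Treat its points as a list of $D_\varepsilon$ tasks. This increases $\Delta$ by at most $\varepsilon$, so Theorem 4.1(a) gives the upper bound.

For the converse, take $D=D_{2\varepsilon}$ points $\omega_j$ at pairwise distances greater than $2\varepsilon$. Define features

$$\psi(\omega)_j=\big(1-\operatorname{dist}(\omega,\omega_j)/\varepsilon\big)_+ .$$

At most one coordinate is nonzero. The triangle inequality gives $\|\psi(\omega)-\psi(\omega')\|_1\le\operatorname{dist}(\omega,\omega')/\varepsilon$. Hence every instance of $\mathcal G_\varepsilon$ on $\mathcal W=\psi(\Omega)$ is 1-Lipschitz in $\omega$.

Condition (5) holds with $\mathcal V_0=\{e_1,\dots,e_D\}$. Apply (7) and (8) with $R=\varepsilon$. ∎

**Proof of Corollary 5.2.** Split both sample budgets into $J$ equal batches. At step $j$, use a fresh batch and Theorem 4.1(a) to estimate $\nabla F_0(\vartheta_j)$ by $\hat g_j$. The error $\xi_j=\hat g_j-\nabla F_0(\vartheta_j)$ satisfies $\mathbb E\|\xi_j\|^2\le\delta^2$. Let $\vartheta_{j+1}$ be the projection of $\vartheta_j-\hat g_j/\beta$ onto $\mathcal C$.

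In case (a), smoothness gives

$$F_0(\vartheta_{j+1})\le F_0(\vartheta_j)-\frac{\|\nabla F_0(\vartheta_j)\|^2-\|\xi_j\|^2}{2\beta},$$

and we sum over $j$.

In case (b), the exact projected gradient step is a $(1-\alpha/\beta)$-contraction with fixed point $\vartheta_*$. Thus

$$\|\vartheta_{j+1}-\vartheta_*\|\le(1-\alpha/\beta)\|\vartheta_j-\vartheta_*\|+\|\xi_j\|/\beta .$$

Take $L^2$ norms and iterate. ∎

## D Limitations from the theoretical perspective

- **Intermediate geometries.** The rate is tight up to constants on the ball. It is tight up to logarithms on the sets $\mathcal W_m$ and on all task spaces of logarithmic entropy. For other spaces we locate it only between $r(1)$ and $r(h)$.
- **Favorable instances.** The lower bounds are worst-case, with signal and noise of scale at most one. For diverse low-rank sources, the guarantees of [1–3] can be stronger than Theorem 4.1.
- **Computation and switching.** Algorithm 1 keeps one weight per net point. This is efficient for lists and for a bounded number of physical parameters, but not for general high-dimensional sets. We do not bound the number of task switches.
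- **Nonlinear predictors.** Corollary 5.2 is an upper bound only. We do not claim that its dependence on $J$ is optimal.
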